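# Characterizing Asymptotic Tightness of LP Relaxations by Forbidding Odd Cliques

Claude

*Autonomous unpublished manuscript*

## Abstract

For MAP inference in binary pairwise models, Weller (2016) showed that the triplet LP relaxation is tight for all valid potentials iff the signed suspension graph has no odd-$K_5$ minor. We extend this characterization to every odd clique. If the signed suspension graph has no odd-$K_t$ minor, then a level of the Sherali–Adams hierarchy that depends only on $t$ and $\varepsilon$ finds the minimum energy to within a factor $1+\varepsilon$. The level does not depend on the number of variables or on the strengths of the potentials. Conversely, on a class that forbids no odd clique, every fixed level has unbounded ratio. The $\varepsilon$ cannot be removed once $t\ge 6$.

## 1 INTRODUCTION

Finding a most likely configuration of a graphical model, or *MAP inference*, is NP-hard even for binary pairwise models. A standard response is to solve a linear program (LP) that asks for consistency only on clusters of at most $r$ variables. These relaxations LP+$\mathcal L_r$ form the hierarchy of Sherali and Adams (1990). Each fixed level has polynomial size, so we would like to know when a fixed level suffices.

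Weller (2016) settled the case $r=3$, building on Guenin (2001). His main result (Theorem 14 there) says that LP+$\mathcal L_3$ is tight for all potentials with given signs iff the signed suspension graph $\nabla G$ has no odd-$K_5$ minor. Many familiar models fail this test. For example, a planar grid with mixed signs and singleton potentials can contain an odd-$K_5$ in $\nabla G$, though never an odd-$K_6$.

Here we ask what forbidding a larger odd clique achieves. We measure error relative to the *energy*, the total weight of the potentials that a configuration fails to satisfy. This is a demanding measure, since in a nearly balanced model the minimum energy can be an arbitrarily small fraction of the total weight.

### 1.1 MAIN RESULTS

Write $\mathrm{OPT}$ for the minimum energy and $\mathrm{LP}_r$ for its relaxation over $\mathcal L_r$. Our main result is Theorem 13:

> For every $t$ and $\varepsilon>0$ there is an $r$ such that, whenever signed $\nabla G$ has no odd-$K_t$ minor, all valid potentials satisfy
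> $$\mathrm{LP}_r\le \mathrm{OPT}\le(1+\varepsilon)\,\mathrm{LP}_r .$$
> On a class of signed suspension graphs that forbids no odd clique, $\mathrm{OPT}/\mathrm{LP}_r$ is unbounded for every $r$.

Thus, on any class of signed topologies, either the worst-case ratio tends to 1 as the level rises, or it is infinite at every level. Odd cliques decide which case holds.

Theorem 7 shows that no fixed level is exactly tight when $t=6$. So an extension of Weller's theorem to larger odd cliques must allow some error. Table 1 summarizes the results.

| Forbidden in signed $\nabla G$ | Level | Worst case of $\mathrm{OPT}/\mathrm{LP}_r$ | Source |
|---|---|---|---|
| odd-$K_5$ | $3$ | $1$ | Weller (2016) |
| odd-$K_t$, any $t$ | $r(t,\varepsilon)$ | at most $1+\varepsilon$ | Theorem 13(a) |
| odd-$K_t$, $t\ge6$ | any fixed $r$ | more than $1$ | Theorem 7 |
| no odd clique | any fixed $r$ | unbounded | Theorem 13(b) |

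*Table 1: Tightness of LP relaxations by forbidden signed minor.*

### 1.2 APPROACH AND RELATED WORK

Bounded treewidth makes a fixed level exact (Wainwright and Jordan, 2004), and Rowland et al. (2017) refined that condition. For graphs with no unsigned $K_q$ minor, three lines of work are close to ours.

- Alev and Lau (2017) round the cycle relaxation within a factor $O(q)$ of the energy. The partitions of Conroy and Filtser (2025) improve this factor to $O(\log q)$.
- Fixed levels give approximation schemes for independent set (Magen and Moharrami, 2009) and for maximum constraint satisfaction (Romero et al., 2023). In our setting the latter bounds the error by $\varepsilon$ times the *total* weight, which gives no bound relative to the energy.
- Minor-free metrics on $n$ points embed randomly, with distortion $1+\varepsilon$, into polylogarithmic treewidth (Cohen-Addad et al., 2023), and indeed into treewidth $O_q(\varepsilon^{-1}\log n)$ (Le, 2026). For such embeddings, treewidth $\Omega(\log n)$ is necessary (Carroll and Goel, 2004).

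Our theorem combines relative error $\varepsilon$ with a level independent of $n$. It also needs only a signed hypothesis, which permits dense graphs.

The main step, in §5, splits the model into pieces, each controlled by boundedly many variables. We grow balls from separators and reduce the separator size by one in each round. This induction follows ideas used for low-diameter partitions by Bonamy et al. (2024), Filtser et al. (2024) and Conroy and Filtser (2025). Our contribution is to make a round cost a factor close to 1. We round the inner part of each ball by conditioning, and collapse the outer part. The radius has a power-law distribution, chosen so that the saving on collapsed edges pays for the edges that leave the ball.

In §6 we reduce signed minors to unsigned minors with no loss. Background is in §2–4.

## 2 GRAPHS AND MINORS

A *minor* of a graph is obtained by deletions and edge contractions. An *elimination forest* is a rooted forest on the vertices in which the ends of each edge are ancestor and descendant. A graph has *treedepth* at most $\kappa$ if it has an elimination forest with at most $\kappa$ vertices on each root path. We use two known results.

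**Theorem 1** (Klein et al., 1993; see also Conroy and Filtser, 2025, Theorem 2). *For every $q$ there is a $\beta$ with the following property. Given a $K_q$-minor-free graph with edge lengths $y_e\ge0$, and given $\delta>0$, there is a random partition into connected clusters such that:*

- *any two vertices of a cluster are at distance at most $\delta$ in the graph;*
- *each edge $e$ joins different clusters with probability at most $\beta y_e/\delta$.*

**Theorem 2** (DeVos et al., 2004; Dvořák and Sereni, 2020). *For every $q$ and $\gamma>0$ there is a $\kappa$ such that every $K_q$-minor-free graph has a random edge set, containing each edge with probability at most $\gamma$, whose deletion leaves treedepth at most $\kappa$.*

The first paper gives Theorem 2 with treewidth in place of treedepth. Theorem 28 of the second passes from bounded treewidth to bounded treedepth by deleting each vertex with small probability. We delete the incident edges instead.

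The separators in the next lemma have size independent of $\kappa$. This will be essential.

**Lemma 3.** *For all $q,\kappa$ there is an $R$ with the following property. The vertices of any $K_q$-minor-free graph $Q$ of treedepth at most $\kappa$ can be partitioned into cells $W_a$, indexed by a rooted forest, as follows. Let $S_a$ be the set of outside neighbors of the union of the cells at $a$ and its descendants. Then:*

- *$|S_a|\le q-1$ and $|W_a\cup S_a|\le R$;*
- *$S_a=\emptyset$ at each root, and $S_b\subseteq W_a\cup S_a$ when $b$ is a child of $a$.*

*Proof.* We first extend any set $Y$ of at most $q$ vertices to a set $Y^*$ of bounded size such that every component of $Q-Y^*$ has fewer than $q$ neighbors.

Call a component of $Q-Y$ *bad* if it has at least $q$ neighbors. There are at most $(q-1)\binom{|Y|}{q}$ bad components, since otherwise $Q$ has a $K_{q,q}$ minor and hence a $K_q$ minor. Each bad component has a unique highest vertex in the elimination forest. Add these vertices to $Y$ and repeat. A new bad component lies within an old one, and its highest vertex is strictly deeper. So none remains after $\kappa$ repetitions, and $|Y^*|\le R(q,\kappa)$.

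Now take a connected set $D$ with neighbor set $S$, where $|S|<q$, starting with the components of $Q$. Apply the extension in $Q[D\cup S]$ to $S$ together with one vertex of $D$. Make $Y^*\setminus S$ a cell, and recurse on the components of $Q[D]-Y^*$. □

## 3 SIGNED GRAPHS & SIGNED MINORS

In a *signed graph* each edge is *even* (attractive) or *odd* (repulsive). Parallel edges are allowed. *Resigning* at a vertex changes the signs of its incident edges. A *signed minor* is obtained by deletions, resignings and contractions of even edges. The graph *odd-$K_t$* is $K_t$ with all edges odd.

In a tree decomposition, the intersections of adjacent bags are the *adhesion sets*. The *torso* of a bag is its induced graph with each of its adhesion sets made a clique. We need the following form of the structure theorem for odd minors.

**Theorem 4** (Demaine et al., 2010, Theorem 4.1; see also Kawarabayashi, 2015, Theorem 5.1, and Jaffke et al., 2023, Proposition 1.1). *For every $t$ there is a $k$ with the following property. A signed graph with all edges odd and no odd-$K_t$ minor has a rooted tree decomposition, with adhesion sets of size at most $k$, in which each bag $X_a$ has one of two types.*

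- *Type I: its torso has no $K_k$ minor.*
- *Type II: there is a set $A_a\subseteq X_a$ with $|A_a|\le k$ such that $B_a=X_a\setminus A_a$ induces a bipartite graph, and each child bag contains at most one vertex of $B_a$.*

Let $\Sigma_a$ be the adhesion set between $a$ and its parent, taken to be empty at the root. After doubling $k$, we may assume that $\Sigma_a\subseteq A_a$ at each node of Type II. Then $a$ is the highest node whose bag contains any given vertex of $B_a$. In particular, the sets $B_a$ are disjoint.

## 4 GRAPHICAL MODELS AND LP RELAXATIONS

A binary pairwise model on a graph $G$ assigns to $x\in\{0,1\}^n$ the score
$$\operatorname{score}(x)=-\sum_i\theta_ix_i-\sum_{ij}W_{ij}\mathbb 1[x_i\ne x_j].$$
Its *signed suspension graph* $\nabla G$ has an extra vertex $0$, with $x_0=0$, and an edge $0i$ with $W_{0i}=\theta_i$ whenever $\theta_i\neq0$. An edge $e$ is even if $W_e>0$ and odd if $W_e<0$, and its weight is $c_e=|W_e|$. Potentials are *valid* for a signed suspension graph if they produce it.

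A configuration *misses* an even edge if its ends differ, and an odd edge if its ends agree. On any weighted signed graph, define the *energy* and its minimum by
$$\mathcal E(x)=\sum_e c_e\,\mathbb 1[x\text{ misses }e],\qquad \mathrm{OPT}=\min_x\mathcal E(x).$$
Then $\operatorname{score}(x)=\sum_{e\text{ odd}}c_e-\mathcal E(x)$. Flipping all variables preserves the energy, so the constraint $x_0=0$ does not affect $\mathrm{OPT}$. Resigning corresponds to flipping variables, and also preserves energies.

### 4.1 LOCAL DISTRIBUTIONS

An *$r$-local distribution* $\mu$ gives a distribution on $\{0,1\}^S$ for every set $S$ of at most $r$ variables, consistently under marginalization. Let $y_e$ be the probability under $\mu$ that $e$ is missed, and put $\mathcal E(\mu)=\sum_ec_ey_e$.

The polytope $\mathcal L_r$ consists of the $r$-local distributions on $x_1,\dots,x_n$, and $\mathrm{LP}_r=\min_{\mu\in\mathcal L_r}\mathcal E(\mu)$. Each point of $\mathcal L_r$ is $r$-local on the vertices of $\nabla G$. Conversely, an $(r+1)$-local distribution on $\nabla G$ gives a point of $\mathcal L_r$ with the same energy, through the variables $x_i\oplus x_0$.

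**Theorem 5** (Weller, 2016, Theorem 14). *$\mathrm{LP}_3=\mathrm{OPT}$ for all valid potentials iff signed $\nabla G$ has no odd-$K_5$ minor.*

We say that a Boolean function is *on $P$* if it depends only on the variables $x_P$. If $r\ge3R$, then
$$d(f,g)=\mu(f\ne g)$$
is a pseudometric on the functions of at most $R$ variables. For such an $f$, a set $P$ with $|P|\le R$, and $\tau\in(0,1)$, define a function on $P$ by
$$f^{P,\tau}(z)=\mathbb 1\big[\mu(f=1\mid x_P=z)>\tau\big],$$
with value $0$ when $z$ has probability zero. This is conditioning followed by the usual threshold rounding for attractive models. Compare the results on almost balanced models in Weller et al. (2016) and Rowland et al. (2017).

**Lemma 6.** *For uniform $\tau$, we have $\mathbb E\,d(f^{P,\tau},g^{P,\tau})\le d(f,g)$. If $g$ is on $P$, then also $\mathbb E\,d(f^{P,\tau},g)\le d(f,g)$ and $\mathbb E\,d(f^{P,\tau},f)\le2d(f,g)$.*

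*Proof.* Given $x_P=z$, the rounded values differ with probability $|\mu(f=1\mid z)-\mu(g=1\mid z)|\le\mu(f\ne g\mid z)$. If $g$ is on $P$, then $g^{P,\tau}=g$ almost surely. The last claim follows from the triangle inequality. □

### 4.2 EXACT TIGHTNESS STOPS AT ODD-$K_5$

The following uses the standard parity construction of Tseitin (1968). We include it to show what any extension of Theorem 5 must give up.

**Theorem 7.** *For every $r$ there is a model on a planar graph $G$ with $\mathrm{LP}_r<\mathrm{OPT}$. Its suspension graph has no $K_6$ minor.*

*Proof.* Assume $r\ge4$. Take a hexagonal grid so large that deleting any set $S$ of at most $3r$ edges leaves a component $B(S)$ with more than half of the vertices. Set $b_v=1$ at one vertex and $b_v=0$ elsewhere. With binary variables $z_e$ on edges and $w_v$ on vertices, let
$$\Phi=\sum_v\Big(\sum_{e\ni v}z_e-b_v-2w_v\Big)^2 .$$
Up to a constant, $-\Phi$ is a pairwise score. Its graph is planar, since each term is a clique on at most four variables that can be drawn around $v$ with $w_v$ inside. By parity, $\Phi\ge1$ at every configuration.

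Given at most $r$ variables, let $S$ consist of their edges and all edges at their vertices. Choose $v^*\in B(S)$, and take a uniform solution of $\sum_{e\ni v}z_e\equiv b_v\pmod2$ for all $v\neq v^*$. Its marginal on $S$ does not depend on $v^*$, because we can move $v^*$ by flipping a path that avoids $S$.

For each given variable $w_v$, the vertex $v$ is isolated by $S$, so $v\ne v^*$. Set $w_v=(\sum_{e\ni v}z_e-b_v)/2\in\{0,1\}$. These distributions are consistent, since $S\subseteq S'$ implies $B(S')\subseteq B(S)$. Every term of $\Phi$ vanishes under them. □

## 5 FORBIDDING AN UNSIGNED MINOR

In this section we replace each variable $x_v$ by a nearby Boolean function $f_v$, while barely increasing edge lengths in the pseudometric $d$. We build to Theorem 10, which says that the graph then splits into pieces controlled by boundedly many variables.

### 5.1 LAYOUTS

Fix $\eta\in(0,\frac12]$ and put $L=e^{1/\eta}$. Fix a $3R$-local distribution on a vertex set $V$. Also fix a partition of $V$ into *clusters*, such that $d(x_u,x_v)\le\delta$ within each cluster. Choose one vertex of each cluster as its *center*.

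A *$k$-layout* consists of:

- a graph $\Gamma$ on $V$, and a function $f_v$ of at most $R$ variables for each $v\in V$;
- a partition of $V$ into possibly empty *cells* $V_a$, indexed by a rooted forest;
- sets of centers $P_a$ and $S_a$, with $|P_a|\le R$ and $|S_a|\le k$, where $S_a=\emptyset$ at a root and $S_b\subseteq P_a$ when $b$ is a child of $a$.

Let $D_a$ be the union of the cells at $a$ and its descendants. Let $N_a$ be the set of vertices outside $D_a$ with a $\Gamma$-neighbor in $D_a$. We require three conditions.

**(L1)** Each $w\in N_a$ has $f_w=x_w$ and lies in a cluster with center in $S_a$. Any two vertices of $N_a$ in the same cluster are adjacent in $\Gamma$.

**(L2)** Each vertex of $N_a$ lies in the cell of a proper ancestor of $a$.

**(L3)** For each $v\in V_a$, some function $g$ on $P_a$ has $d(f_v,g)\le2L\delta$.

Give each edge $uv$ of $\Gamma$ the length $d(f_u,f_v)$. Let $h_a(v)\in[0,\infty]$ be the shortest-path distance in $\Gamma$ from $v$ to $V\setminus D_a$. By (L1), if $v\in D_a\cup N_a$ and $h_a(v)<\infty$, then
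$$d(f_v,x_p)\le h_a(v)+\delta\quad\text{for some }p\in S_a. \tag{1}$$

Our aim is to turn a $k$-layout into a $(k-1)$-layout.

### 5.2 ROUNDING NEAR ONE SEPARATOR

**Constants.** Let $k\ge1$ and $\zeta>0$ be given. Choose $\Lambda\ge2$ so large that
$$\vartheta:=\frac1{\Lambda^{1+\eta}-1}\quad\text{satisfies}\quad 9k^2\Lambda\vartheta\le\eta. \tag{2}$$
A *scale* is a triple $(\xi,\alpha,\omega)$ with $\xi>0$, $\alpha=4L\xi$ and $\omega=\Lambda\alpha$. Its *window* is the interval $(\xi,8\omega/\eta]$. Fix $k^2$ scales with disjoint windows, each with $2\omega\le\zeta$.

Let $\delta_0$ be the least value of $\xi/L$ over these scales, and assume $\delta\le\delta_0$. The scales and $\delta_0$ depend only on $k$, $\eta$ and $\zeta$.

**Construction.** Consider a node $a$ with $N_a\ne\emptyset$, and write $h=h_a$. There are fewer than $k^2$ distances $d(x_p,x_{p'})$ between distinct members of $S_a$. Assign to $a$ a scale whose window contains none of them.

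Being within distance $\xi$ is then an equivalence relation on $S_a$, and different classes are more than $8\omega/\eta$ apart. Choose a representative of each class.

For $v\in D_a\cup N_a$ with $h(v)\le\omega$, take $p$ as in (1). Let $\pi_v$ be the variable of the representative of $p$. Then
$$d(f_v,\pi_v)\le h(v)+2\xi. \tag{3}$$

Independently choose $\lambda\in[\delta,L\delta]$ and $\rho\in[\xi,L\xi]$, each with density $\eta/x$, and choose $\tau$ uniformly in $(0,1)$. Note that $\lambda\le\rho<\alpha$. For the vertices $v$ just considered, define
$$g^a_v=\begin{cases}f_v& h(v)\le\lambda,\\ f_v^{S_a,\tau}&\lambda<h(v)\le\rho,\\ \pi_v&\rho<h(v).\end{cases} \tag{4}$$

**Lemma 8.** *Let $u,v\in D_a\cup N_a$ with $h(u)\le h(v)\le\omega$.*

*(a) $\mathbb E\,d(g^a_v,f_v)\le(1+\eta)\max(h(v),\alpha)\le2\omega$.*

*(b) If $uv$ is an edge of $\Gamma$ of length $\ell$, then $\mathbb E\,d(g^a_u,g^a_v)\le(1+8\eta)\ell$.*

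*(c) If also $h(v)>\alpha$ and $\ell<\omega/\eta$, then $\mathbb E\,d(g^a_u,g^a_v)\le7\eta\ell$.*

*Proof.* (a) Fix $\lambda$ and $\rho$. In the first case of (4) the distance is zero. In the second, its mean is at most $2(\rho+\delta)\le\alpha$, by (1) and Lemma 6. In the third, use (3) and $2\xi\le\eta\alpha$.

(b), (c) Suppose first that $\pi_u$ and $\pi_v$ come from different representatives. By (3),
$$8\omega/\eta<d(\pi_u,\pi_v)\le\ell+4\omega .$$
Hence $\ell>4\omega/\eta$ and $d(\pi_u,\pi_v)\le(1+\eta)\ell$.

Write $\phi^1,\phi^2,\phi^3$ for the three formulas in (4). If $u$ uses formula $i$ and $v$ uses formula $j$, then $i\le j$ and
$$d(g^a_u,g^a_v)\le d(\phi^j_u,\phi^j_v)+\sum_{i\le l<j}d(\phi^l_u,\phi^{l+1}_u).$$
The first term has mean at most $(1+\eta)\ell$ over $\tau$, by Lemma 6 and the preceding paragraph. Under the hypotheses of (c) it is zero, because $j=3$ and $\pi_u=\pi_v$.

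The term $l=1$ occurs only when $h(u)\le\lambda<h(v)$. Its mean over $\tau$ is then at most $2(\lambda+\delta)\le4\lambda$. The term $l=2$ occurs only when $h(u)\le\rho<h(v)$. Its mean is then at most $\rho+2\xi\le3\rho$, by (3) and Lemma 6.

Since $h(v)-h(u)\le\ell$, integrating against the density $\eta/x$ bounds these two contributions by $4\eta\ell$ and $3\eta\ell$. □

### 5.3 SHRINKING ALL SEPARATORS

**Lemma 9.** *For all $k\ge1$, $\eta\in(0,\frac12]$ and $\zeta>0$ there are $K$ and $\delta_0>0$, independent of $R$ and $\delta$, with the following property. If $\delta\le\delta_0$, then every $k$-layout can be changed into a random $(k-1)$-layout, with graph $\Gamma'\subseteq\Gamma$ and functions $f'_v$, such that for every vertex $w$ and every edge $uv$ of $\Gamma$, of length $\ell$,*
$$\mathbb E\,d(f'_w,f_w)\le\zeta,\qquad \mathbb E\,d(f'_u,f'_v)\le(1+12\eta)\ell,\qquad \Pr[uv\notin\Gamma']\le K\ell .$$

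The middle expectation includes the outcomes in which $uv$ is removed.

*Proof.* **Radii.** Carry out §5.2 independently at each node $a$ with $N_a\neq\emptyset$. If $a$ has scale $(\xi,\alpha,\omega)$, also choose an independent radius $s_a\in[\alpha,\omega]$ with
$$\Psi_a(x):=\Pr[s_a\ge x]=\vartheta(\omega/x)^{1+\eta}-\vartheta\qquad(\alpha\le x\le\omega). \tag{5}$$
Thus $\Psi_a=1$ below $\alpha$ and $\Psi_a=0$ above $\omega$. Put
$$U_a=\{v:h_a(v)>s_a\}\subseteq D_a,\qquad Z_a=D_a\setminus U_a .$$

**Marking.** Working down from the roots, *mark* a node $b$ if both of the following hold:

- $N_b$ meets $k$ clusters;
- $N_b\cap U_a$ meets $k$ clusters, for every marked proper ancestor $a$ of $b$.

Roots are never marked. Whether $b$ is marked depends only on the radii of its proper ancestors.

Suppose $a$ and $b$ are marked and $a$ is a proper ancestor of $b$. By (L1), every vertex of $N_b$ is in $U_a$ or is joined to $U_a$ by an edge of length at most $\delta$. Every path leaving $D_b$ meets $N_b$. Therefore
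$$h_a(v)\ge h_b(v)+s_a-\delta\qquad(v\in D_b\cup N_b). \tag{6}$$
In particular $U_b\subseteq U_a$.

**The new layout.** Obtain $\Gamma'$ by removing each edge that has exactly one end in $U_a$ for some marked $a$.

If $v\in Z_a$ for some marked $a$, take the highest such $a$. Set $f'_v=g^a_v$ and move $v$ to the cell of the parent of $a$. All other vertices keep their functions and cells. The forest and the sets $P_a$ are unchanged.

We check that this is a $(k-1)$-layout. A moved vertex satisfies (L3), because $g_v^a$ is either on $S_a$ or, by (1), within $L\delta+\delta$ of a variable in $S_a$.

For each node $b$ we have
$$D'_b=D_b\cap\bigcap_aU_a,\qquad N'_b\subseteq N_b\cap\bigcap_aU_a, \tag{7}$$
where $a$ ranges over the marked nodes among $b$ and its ancestors. The inclusion holds because no edge of $\Gamma'$ leaves any such $U_a$.

Let $w\in N_b'$. By (L2), any node $a$ with $w\in D_a$ is a proper ancestor of $b$. If such an $a$ is marked, then $w\in U_a$ by (7). So $w$ keeps its function and its cell.

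The same reasoning shows that all vertices of $N'_b$ lie in exactly the same sets $U_a$ with $a$ marked. Hence no edge between them is removed. Thus (L1) and (L2) hold, with $S'_b$ the set of centers of the clusters that meet $N'_b$.

If $b$ is marked, then $N'_b\subseteq N_b\cap U_b=\emptyset$. If $b$ is unmarked, then (7) and the marking rule give $|S_b'|\le k-1$. So we have a $(k-1)$-layout. The bound on $\mathbb E\,d(f'_w,f_w)$ follows from Lemma 8(a).

**The fate of an edge.** Fix an edge $uv$ of $\Gamma$, of length $\ell$, and put $\ell'=d(f'_u,f'_v)$. By (L2), the nodes $a$ for which $D_a$ contains an end of $uv$ form a root path. At each of them, both ends lie in $D_a\cup N_a$. Only these nodes affect the edge.

Let $m_a\le M_a$ be the two values of $h_a$ on the edge, so $M_a\le m_a+\ell$. Say that $a$ *hits* the edge if $a$ is marked and $s_a\ge m_a$. If no node hits it, the edge and its functions are unchanged. Otherwise, let $a$ be the first node that hits it, and condition on all the radii. There are two cases.

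*Case 1: $s_a\ge M_a$.* Neither end lies in $U_a$, or in any later marked $U_b\subseteq U_a$. So the edge stays in $\Gamma'$, and its new functions are $g^a_u$ and $g^a_v$. This includes an end in $N_a$, where $g^a$ agrees with $f$. Lemma 8(b) and (c) apply.

*Case 2: $m_a\le s_a<M_a$.* The edge is removed. Name its ends so that $h_a(u)=m_a$. Then $f'_u=g^a_u$. Either $f'_v=f_v$, or $f'_v=g^b_v$ for a later marked node $b$. In the latter case, (6) gives $h_b(u)\le\delta$, so $g^b_u=f_u$ and Lemma 8(b) applies at $b$. Either way, $\mathbb E\,d(f_u,f'_v)\le(1+8\eta)\ell$. By Lemma 8(a),
$$\mathbb E[\ell'\mid\text{radii}]\le(1+8\eta)\ell+(1+\eta)\max(m_a,\alpha). \tag{8}$$

**Few nodes can hit the edge.** Call $a$ *near* if $m_a\le\omega$, for the $\omega$ of its own scale. Only near nodes can hit the edge.

By (6), the values $m_a$ at two marked near nodes of the same scale differ by at least $\alpha-\delta\ge\alpha/2$. So each scale has at most $2\Lambda+1\le3\Lambda$ marked near nodes.

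Let $\gamma_a$ be the probability that $a$ is marked and no earlier node hits the edge. This event is independent of $s_a$. Summing over near nodes,
$$\sum_a\gamma_a\le3k^2\Lambda,\qquad \sum_a\gamma_a\Psi_a(m_a)\le1 . \tag{9}$$
The edge is removed with probability $\sum_a\gamma_a(\Psi_a(m_a)-\Psi_a(M_a))$. This is at most $K\ell$, where $K$ is $3k^2\Lambda$ times the largest value of the densities in (5).

**The saving pays for the removal.** Fix a near node $a$, drop the subscript, and put $\hat m=\max(m,\alpha)$. Let $\Delta$ be the mean of $(\ell'-\ell)\,\mathbb 1[a\text{ hits}]$, given that $a$ is marked and no earlier node hits the edge. We claim that
$$\Delta\le11\eta\ell\,\Psi(m)+3\vartheta\ell. \tag{10}$$

If $M\le\alpha$, then Case 1 always occurs, and Lemma 8(b) gives (10). If $\ell\ge\omega/\eta$, then in both cases the mean increase is at most $8\eta\ell+2\omega\le10\eta\ell$, which again gives (10).

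In the remaining situation, Lemma 8(c) and (8) give
$$\Delta\le8\eta\ell\,\Psi(m)-\ell\,\Psi(M)+(1+\eta)\,\hat m\,\big(\Psi(m)-\Psi(M)\big). \tag{11}$$
Let $\psi(x)=\vartheta(\omega/x)^{1+\eta}$. Then $\psi(\hat m)=\Psi(m)+\vartheta$ and $\psi(M)\le\Psi(M)+\vartheta$. The derivative of $x\psi(x)$ is $-\eta\psi(x)$, and $0\le M-\hat m\le\ell$. Hence
$$\begin{aligned}\hat m\big(\Psi(m)-\Psi(M)\big)&\le\hat m\psi(\hat m)-M\psi(M)+(M-\hat m)\psi(M)\\&\le\eta\ell\,\psi(\hat m)+\ell\,\psi(M)\\&\le\eta\ell\,\Psi(m)+\ell\,\Psi(M)+2\vartheta\ell .\end{aligned}$$
Substituting in (11), the terms in $\ell\,\Psi(M)$ cancel up to $\eta\ell\,\Psi(M)\le\eta\ell\,\Psi(m)$. This proves (10).

Finally, (2), (9) and (10) give
$$\mathbb E\,\ell'-\ell\le11\eta\ell+9k^2\Lambda\vartheta\ell\le12\eta\ell. \qquad\square$$

### 5.4 PIECES WITH FEW VARIABLES

**Theorem 10.** *For every $q\ge2$ and $\varepsilon>0$ there are $R$ and $K\ge1$ with the following property. Let $F$ be a $K_q$-minor-free graph with a $3R$-local distribution on its vertices, and put $y_{uv}=d(x_u,x_v)$. Then there are a random edge set $C$ and random Boolean functions $f_v$ such that:*

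*(i) $\mathbb E\,d(f_u,f_v)\le(1+\varepsilon)y_{uv}$ for every edge $uv$;*

*(ii) $\mathbb E\,d(f_v,x_v)\le\varepsilon$ for every vertex $v$;*

*(iii) $\Pr[e\in C]\le Ky_e$ for every edge $e$;*

*(iv) in each component of $F-C$, all the functions $f_v$ are on one set of at most $R$ variables.*

*Proof.* **Constants.** The order of the choices matters.

1. Choose $\eta\le\frac12$ with $(1+14\eta)^q+\eta\le1+\varepsilon$. In particular $q\eta\le\varepsilon$.
2. For $i=1,\dots,q$ in turn, put $\zeta_i=\eta/(1+K_1+\dots+K_{i-1})$. For $i<q$, let $K_i$ and $\delta_i$ be the constants of Lemma 9 for $k=q-i$ and $\zeta=\zeta_i$.
3. Choose $\delta>0$ with $\delta\le\min_i\delta_i$ and $4L\delta\le\zeta_q$.
4. Take $\beta$ from Theorem 1, then $\kappa$ from Theorem 2 with $\gamma=\eta\delta/\beta$, and finally $R$ from Lemma 3.

**The first layout.** Partition $F$ into clusters by Theorem 1. By the triangle inequality, $d(x_u,x_v)\le\delta$ within each cluster.

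Contract the clusters, apply Theorem 2 to the resulting minor, and delete the corresponding edges of $F$. An edge $e$ is deleted with probability at most $\gamma\beta y_e/\delta=\eta y_e$.

Let $\Gamma$ consist of the remaining edges together with all pairs inside clusters. Apply Lemma 3 to the remaining graph of clusters. Let $V_a$ be the union of the clusters in $W_a$. Identifying each cluster with its center, put $P_a=W_a\cup S_a$. With $f_v=x_v$, this is a $(q-1)$-layout.

**The rounds.** In rounds $i=1,\dots,q-1$, apply Lemma 9. This ends in a $0$-layout, in which every remaining edge lies within one cell.

In round $q$, choose a uniform $\tau$ and replace $f_v$ by $f_v^{P_a,\tau}$ for each $v\in V_a$. By Lemma 6, this does not increase the expected length of a remaining edge. By (L3), it moves each function by at most $4L\delta\le\zeta_q$ in expectation.

Let $C$ be the set of edges of $F$ deleted at any stage. Then (iv) holds. So does (ii), because $\sum_i\zeta_i\le q\eta$.

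Now condition on the first layout, and let $e$ be an edge of $F$ that belongs to it. Let $\ell_i$ be the expected distance between the functions at its ends after round $i$, so $\ell_0=y_e$. Let $p_i$ be the probability that $e$ has been removed by then, so $p_0=0$.

In round $i$, an edge removed earlier grows by at most $2\zeta_i$ in expectation. With $K_q=0$, we therefore have
$$\ell_i\le(1+12\eta)\ell_{i-1}+2\zeta_ip_{i-1},\qquad p_i\le p_{i-1}+K_i\ell_{i-1}.$$
By the choice of $\zeta_i$, induction gives $\ell_i\le(1+14\eta)^iy_e$. Hence $p_q\le(1+\varepsilon)y_e\sum_iK_i$.

The initial deletion has probability at most $\eta y_e$, and all distances are at most 1. Adding its contribution proves (i) and (iii). □

**Theorem 11.** *For every $q$ and $\varepsilon>0$ there is an $r$ with the following property. If $H$ is a weighted signed graph with no unsigned $K_q$ minor, then $\mathrm{OPT}\le(1+\varepsilon)\mathcal E(\mu)$ for every $r$-local distribution $\mu$.*

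*Proof.* We may assume $q\ge2$. Resign so that the all-zero configuration is optimal. The odd edges then have total weight $\mathrm{OPT}$.

Let $F$ be the spanning simple graph underlying the even edges. Apply Theorem 10 to $F$ with a small parameter $\varepsilon'$. Let $\hat y_{uv}$ be the probability under $\mu$ that the values $f_u,f_v$ miss the edge $uv$. For an even edge, (i) gives $\mathbb E\hat y_e\le(1+\varepsilon')y_e$. For an odd edge, (ii) gives $\mathbb E\hat y_e\le y_e+2\varepsilon'$. Hence
$$\mathbb E\sum_ec_e\hat y_e\le(1+\varepsilon')\mathcal E(\mu)+2\varepsilon'\,\mathrm{OPT}.$$

Contract the components of $F-C$ in $H$. By (iii), the edges between different components have expected total weight at most $K\mathcal E(\mu)+\mathrm{OPT}$.

Apply Theorem 2 to this minor with $\gamma=\varepsilon'/K$. It discards edges of expected weight at most $\varepsilon'(\mathcal E(\mu)+\mathrm{OPT})$. What remains has an elimination forest of depth at most some $\kappa'=\kappa'(q,\varepsilon')$. Take $r=\max(3,\kappa')R$.

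By (iv), each component $Z$ has a set $P_Z$ of at most $R$ variables. Working down the forest, sample a private assignment $z_Z\in\{0,1\}^{P_Z}$ from $\mu$, conditioned on the assignments of the ancestors of $Z$. Along every root path, these assignments have the joint law prescribed by $\mu$.

Give each $v\in Z$ the value $f_v(z_Z)$. Each edge that was not discarded is missed with probability exactly $\hat y_e$. Counting the discarded edges as missed,
$$\mathrm{OPT}\le(1+2\varepsilon')\mathcal E(\mu)+3\varepsilon'\,\mathrm{OPT}.$$
Choose $\varepsilon'<\frac13$ with $(1+2\varepsilon')/(1-3\varepsilon')\le1+\varepsilon$. □

## 6 FORBIDDING A SIGNED MINOR

A signed graph with no odd-$K_t$ minor may have arbitrarily large unsigned clique minors, inside the Type II bags of Theorem 4. We show that these bags can be compressed to bounded size without increasing the LP energy.

**Lemma 12.** *For every $t$ there are $q$ and $k$ with the following property. Let $r\ge4$, let $H$ be a weighted signed graph with no odd-$K_t$ minor, and let $\mu$ be $(k+1)(r+1)$-local on $H$. Then there are a weighted signed graph $H'$ with no unsigned $K_q$ minor and an $r$-local distribution $\mu'$ on $H'$ such that*
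$$\mathrm{OPT}(H)\le\mathrm{OPT}(H'),\qquad\mathcal E(\mu')\le\mathcal E(\mu).$$

*Proof.* Assume $t\ge4$. Replace each even edge $uv$ by a path $uwv$ of two odd edges, each of weight $c_{uv}$. Extend $\mu$ by $x_w=1-x_u$. This preserves $\mathrm{OPT}$, $\mathcal E(\mu)$ and locality. It creates no odd-$K_t$ minor, because $w$ has degree two and suppressing it restores the even edge.

Now take the decomposition of Theorem 4, with $\Sigma_a\subseteq A_a$. The sets $B_a$ are disjoint and induce bipartite graphs. So we can resign to make every edge within each $B_a$ even.

At each Type II node, choose an independent uniform $\tau_a\in(0,1)$. For $v\in B_a$, put $\varphi_v=x_v^{A_a,\tau_a}$.

**A new local distribution.** Fix the thresholds $\tau=(\tau_a)$. Given a set $Y$ of at most $r$ vertices, consider the subtree formed by the root paths to their highest bags. We assign values working down this subtree. On reaching a node $a$, the values on $\Sigma_a$ are already known.

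- At a Type I node, sample from $\mu$, conditioned on the values on $\Sigma_a$, the values on $Y\cap X_a$ and on $\Sigma_b$ for each child $b$ in the subtree. This involves at most $k+r+kr$ variables.
- At a Type II node, sample the values on $A_a$ from $\mu$, conditioned on the values on $\Sigma_a$. Give each $v\in B_a$ the resulting value of $\varphi_v$.

Every conditioning event has positive probability. Indeed, since $0<\tau_a<1$, the value of $\varphi_v$ has positive conditional probability under $\mu$, and a child adhesion set contains at most one vertex of $B_a$.

Summing out unused variables, from the leaves upward, turns the process for $Y$ into the process for any subset of $Y$. So we have defined an $r$-local distribution $\mu^\tau$.

**Its energy.** Now average over $\tau$. Suppose the values on $\Sigma_a$ have law $\mu$. They are independent of $\tau_a$. At a Type II node, the values on $A_a\cup\{v\}$ then have law $\mu$ for each single $v\in B_a$, because
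$$\Pr_{\tau_a}[\varphi_v(z)=1]=\mu(x_v=1\mid x_{A_a}=z).$$
By induction from the root, every adhesion set has law $\mu$.

Consider an edge in the highest bag that contains both its ends. Its ends have law $\mu$, unless the bag has Type II and both ends lie in $B_a$. In that case the edge is even, and by Lemma 6 its probability of being missed does not increase. Thus $\mathbb E_\tau\mathcal E(\mu^\tau)\le\mathcal E(\mu)$. Fix $\tau$ with $\mathcal E(\mu^\tau)\le\mathcal E(\mu)$.

**Compression.** Within each $B_a$, identify vertices that have the same function $\varphi_v$. Delete the resulting loops, all of which are even, and call the result $H'$.

Identification cannot decrease $\mathrm{OPT}$. Identified vertices always agree under $\mu^\tau$, so $\mu^\tau$ induces an $r$-local distribution $\mu'$ on $H'$ with the same energy.

A bag other than $X_a$ contains at most one vertex of $B_a$. So no two vertices of an adhesion set or of a Type I bag are identified. Each Type II bag now has at most $k+2^{2^k}$ vertices.

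Hence $H'$ is a subgraph of a clique-sum of $K_k$-minor-free graphs and graphs of at most this size. A clique-sum of $K_q$-minor-free graphs is $K_q$-minor-free, so $q=k+2^{2^k}+1$ suffices. □

Call the hierarchy *asymptotically tight* on a class $\mathcal C$ of signed suspension graphs if, for each $\varepsilon>0$, a single level $r$ has $\mathrm{OPT}\le(1+\varepsilon)\mathrm{LP}_r$ for all members of $\mathcal C$ and all valid potentials.

**Theorem 13.** *The hierarchy is asymptotically tight on $\mathcal C$ iff, for some $t$, no member of $\mathcal C$ has odd-$K_t$ as a signed minor. More precisely:*

*(a) For every $t$ and $\varepsilon>0$ there is an $r$ such that $\mathrm{OPT}\le(1+\varepsilon)\mathrm{LP}_r$ for every model whose signed suspension graph has no odd-$K_t$ minor.*

*(b) If every odd clique is a signed minor of some member of $\mathcal C$, then for every $r$ the ratio $\mathrm{OPT}/\mathrm{LP}_r$ is unbounded over valid potentials on members of $\mathcal C$.*

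*Proof.* (a) Take $q$ and $k$ from Lemma 12, and take a level $r_0\ge4$ that satisfies Theorem 11 for $q$ and $\varepsilon$. Let $r=(k+1)(r_0+1)$. For $H=\nabla G$ and an optimal $\mu\in\mathcal L_r$,
$$\mathrm{OPT}(H)\le\mathrm{OPT}(H')\le(1+\varepsilon)\mathcal E(\mu')\le(1+\varepsilon)\mathrm{LP}_r .$$

(b) This direction follows from the known gap for maximum cut (Fernandez de la Vega and Kenyon-Mathieu, 2007; Charikar et al., 2009). For every $r$ and $\gamma>0$ there is a graph $J$, with $m\ge1$ edges, such that:

- every cut of $J$ has at most $(\frac12+\gamma)m$ edges;
- some $(r+1)$-local distribution cuts at least $(1-\gamma)m$ edges in expectation.

Some member of $\mathcal C$ has the all-odd signing of $J$ as a signed minor. After resigning, it contains disjoint trees of even edges, one for each vertex of $J$, joined by $m$ odd edges that represent the edges of $J$.

Give each tree edge weight $m$, and each of the $m$ joining edges weight 1. Give the remaining edges positive weights totalling at most $\gamma$. Then $\mathrm{OPT}\ge(\frac12-\gamma)m$.

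Copy each variable of the local distribution across its tree, and set all other variables to 0. This gives $\mathrm{LP}_r\le\gamma m+\gamma$. Now let $\gamma\to0$. □

The guarantee also holds for each potential separately.

**Corollary 14.** *Let $r$ and $\nabla G$ be as in Theorem 13(a). For every $\mu\in\mathcal L_r$ there is a distribution over configurations that misses each edge $e$ of $\nabla G$ with probability at most $(1+\varepsilon)y_e$.*

*Proof.* Consider the vectors that dominate some convex combination of the miss vectors of configurations. They form a closed convex set, which is closed under increasing coordinates. If $(1+\varepsilon)y$ lay outside it, a nonnegative weight vector would strictly separate the two. A small perturbation makes the weights positive and rational, contradicting Theorem 13(a). □

## 7 DISCUSSION, FUTURE WORK

Forbidding odd-$K_5$ makes the third level exact. Theorem 13 shows that forbidding any odd clique makes the hierarchy converge uniformly, and that this is the only way for any fixed level to have bounded ratio.

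For example, taking $t=6$ covers all planar models with arbitrary edge and singleton potentials. Also, if signed $G$ has no odd-$K_t$ minor, then $\nabla G$ has no odd-$K_{t+1}$ minor. So Theorem 13(a) applies even when singleton signs are not examined.

Two questions remain open. First, the level given by our proof is extremely large, so the result is structural and does not yet offer a practical method. Theorem 7 shows that for $t\ge6$ the level must grow as $\varepsilon\to0$, but we do not know whether polynomial growth in $1/\varepsilon$ suffices. Second, Lemma 6 relies on the variables being binary. It would be interesting to know which multi-label models admit a similar theorem.
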